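# A SHARP BOUND ON THE OPTIMALITY GAP OF (s,S) INVENTORY POLICIES WITH NON-QUASICONVEX COSTS

Claude

*Autonomous unpublished manuscript*

This article studies the stationary periodic-review inventory model with a setup cost, i.i.d. nonnegative integer demand, and the long-run average cost criterion. Chen and Feng proved that an $(s,S)$ policy is optimal if the loss function is first reorder-point optimal. We remove that hypothesis and bound the optimality gap of the best $(s,S)$ policy for every loss function that meets the usual growth condition. The bound is zero under their hypothesis. When the loss function is the sum of a nonnegative nondecreasing holding cost and a nonnegative nonincreasing shortage cost, the best $(s,S)$ policy costs at most $\rho=1.15403\ldots$ times the optimum, whatever the demand distribution and setup cost. The constant $\rho$ is the exact worst-case ratio for this class.

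## 1. INTRODUCTION

Under an $(s,S)$ policy, the inventory position is raised to $S$ each time it is found at or below $s$. The usual justification for this rule is that it is optimal when the loss function, the expected holding and shortage cost of a period, is quasiconvex. Ordinary modeling choices can destroy that property. A lump-sum stockout penalty combined with a random lead time is enough to produce several local minima [2].

Chen and Feng [2] showed how to compute the best $(s,S)$ policy for such loss functions. Their Theorem 5 states that it is optimal among all policies if the loss function passes a test that they call first reorder-point optimality. When the test fails, the theorem gives no information.

This article has two goals. The first is to bound the optimality gap without any shape condition, in a way that contains the theorem of Chen and Feng. The second is to find the largest possible relative gap when holding and shortage costs are only known to be nonnegative and monotone. Under the growth condition of [2], we show that the worst-case cost ratio is exactly

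$$\rho=\max_{0<q<1}\frac{2-q^2+q^3}{2-q+q^3}=1.15403\ldots .$$

The method is to compare an ordering cycle with the same cycle allowed to run on. A policy beats the $(s,S)$ class by ordering at an expensive position and waiting at a cheaper one below it. Demand must then often jump over the expensive positions. In that case an $(s,S)$ policy does not stay in them for long either. Two renewal inequalities quantify this trade-off.

The optimality of $(s,S)$ policies goes back to Scarf [12] and Iglehart [7] for convex loss functions and to Veinott [14] for quasiconvex ones. Tijms [13] observed that unimodality can be weakened slightly, Zheng [15] gave a short proof, and Feinberg and Liang [4] established optimality equations under quasiconvexity. For nonlinear shortage costs, sufficient conditions on costs, demand, or lead times were given by Rosling [11], Huh et al. [6], and, recently, Adrián, Badía, and Sangüesa [1]. Perera, Janakiraman, and Niu [9] allow very general costs but require unit-sized demands. Perera and Sethi [10] survey the field.

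These works identify cases in which the gap is zero. Worst-case guarantees for $(s,S)$-type rules are known in multilocation systems (John et al. [8], Hu [5]), where the gap comes from the coupling of locations. We know of no earlier sharp bound on the gap caused by non-quasiconvexity.

Section 2 describes the model. Section 3 analyzes a single ordering cycle, and Section 4 derives the main theorem. Section 5 gives two further examples, and Section 6 concludes.

## 2. THE INVENTORY MODEL AND LOSS FUNCTIONS

### 2.1. Notation

We follow [2] where possible.

- $K>0$ is the setup cost.
- $G:\mathbb Z\to\mathbb R$ is the loss function, and $y_0$ is a global minimizer of $G$.
- $D$ is the demand in a period, with $\phi_j=P[D=j]$ for $j=0,1,\ldots$ and $\phi_0<1$.
- $W_n$ is the total demand in $n$ periods, with $W_0=0$.
- $m(j)=\sum_{n\ge0}P[W_n=j]$ is the renewal density, and $M(x)=\sum_{0\le j<x}m(j)$. Thus $M(x)=0$ for $x\le0$.

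We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $*$ for convolution. Intervals of positions or demands are sets of integers. For a sequence $u$, we put $u(I)=\sum_{j\in I}u(j)$.

### 2.2. A Periodic Review System

In each period the position $x$ is observed and a position $y\ge x$ is chosen, at cost $K1_{\{y>x\}}+G(y)$. The next position is $y-D$, and demands are i.i.d. Policies may be randomized and history dependent. For an arbitrary fixed initial position, $C_{\rm opt}$ denotes the infimum over all policies of the lower limit of the expected average cost. The following growth condition, taken from [2], holds throughout.

**Assumption 1:** $\liminf_{|y|\to\infty}G(y)>K+G(y_0)$.

The average cost of an $(s,S)$ policy is

$$C(s,S)=\frac{K+\sum_{j=0}^{S-s-1}m(j)G(S-j)}{M(S-s)}.$$

Let $\gamma=C_{\min}$ be its minimum over $s<S$, which the algorithm of [2] computes. The auxiliary function of [2] then satisfies

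$$l_\gamma(s,S):=K+\sum_{j=0}^{S-s-1}m(j)[G(S-j)-\gamma]\ge0\qquad(s<S).\tag{1}$$

Since $G(y_0)\le\gamma\le C(y_0-1,y_0)\le K+G(y_0)$, the set $\{y:G(y)\le\gamma\}$ is finite and nonempty. Let $J=(s^1_\gamma,S^\gamma]$ be the smallest interval containing it. Define the *surplus*

$$r(y)=\begin{cases}\gamma-G(y),&y\in J,\\0,&y\notin J.\end{cases}$$

Then $\gamma-G(y)\le r(y)\le\gamma-G(y_0)$ for all $y$.

### 2.3. Loss Functions with Monotone Components

**DEFINITION 1:** *A loss function has monotone components if $G=H+B$, where $H\ge0$ is nondecreasing and $B\ge0$ is nonincreasing.*

An example is $G(y)=E\,h((y-\xi)^+)+E\,b((\xi-y)^+)$, where $h$ and $b$ are nonnegative and nondecreasing and the expectations are finite. The lead-time demand $\xi$ may have any distribution. The loss functions in [2, Sect. 2.3] also qualify. Their backorder, fill-rate, and ready-rate terms are nonnegative and nonincreasing, and remain so after averaging over a random lead time.

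## 3. BOUNDING THE SURPLUS OF AN ORDERING CYCLE

### 3.1. Cycle Rules and Preliminary Results

A *cycle rule* is a time $\tau=\min\{n\ge0:W_n\in Z\}$, where the set $Z$ contains all sufficiently large integers. Its occupation sequence is

$$u(j)=E\sum_{n<\tau}1_{\{W_n=j\}},\qquad\text{so that}\qquad\sum_ju(j)=E\tau<\infty .$$

The first lemma reduces the problem to one cycle. Such reductions to optimal stopping are standard in impulse control (see Christensen and Sohr [3]). The use of a bounded test function follows Zheng [15] and Chen and Feng [2].

**LEMMA 1:** *Let $\delta\ge0$. If $\sum_ju(j)r(S-j)\le K+\delta E\tau$ for every $S\in J$ and every cycle rule, then $C_{\rm opt}\ge\gamma-\delta$.*

**PROOF:** Put $V(x)=0$ for $x\le s^1_\gamma$. For larger $x$, define recursively

$$V(x)=\frac1{1-\phi_0}\Big[r(x)-\delta+\sum_{j\ge1}\phi_jV(x-j)\Big]^+.$$

Then $V(x)=[r(x)-\delta+EV(x-D)]^+$ for all $x$. For $S\in J$, iterate this equation up to the cycle rule $\tau=\min\{n:V(S-W_n)=0\}$. Since $V$ is bounded on $(-\infty,S]$, we get

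$$V(S)=\sum_ju(j)[r(S-j)-\delta]\le K.$$

For $x>S^\gamma$ we have $r(x)=0$, so $V(x)\le K$ by induction. Thus $0\le V\le K$ everywhere, and $V(y)\le V(x)+K1_{\{y>x\}}$ for $y\ge x$. As $G\ge\gamma-r$, it follows that

$$K1_{\{y>x\}}+G(y)\ge\gamma-\delta-V(x)+EV(y-D).$$

Under any policy these inequalities telescope in expectation. The expected cost of $n$ periods is therefore at least $n(\gamma-\delta)-K$. ■

### 3.2. Renewal Inequalities

Fix a cycle rule and let $e=m-u$. This sequence counts the visits that the cumulative demand makes from time $\tau$ on. For $a\ge0$, put

$$t(a)=u([0,a)),\qquad p(a)=P[W_\tau\ge a].$$

**LEMMA 2:** *Let $I=[a,b]$ with $0\le a\le b$, and write $t=t(a)$, $p=p(a)$.*

*(a) There is a measure $\sigma$ on $[a,\infty)$ of mass $p$ such that $u\le\sigma*m$ on $[a,\infty)$.*

*(b) $p\,e([0,a))\le(1-p)\,t$.*

*(c) $e(I)\ge(1-p)\,[u(I)-pt]^+$.*

**PROOF:** Let $\tau'$ be the smaller of $\tau$ and the first $n$ with $W_n\ge a$. Let $\nu$ and $\sigma$ be the restrictions of the law of $W_{\tau'}$ to $[0,a)$ and $[a,\infty)$. Since $W_n$ is nondecreasing, $\nu$ is also the law of $W_\tau$ restricted to $[0,a)$. Hence $\nu$ and $\sigma$ have masses $1-p$ and $p$. The strong Markov property at $\tau'$ and at $\tau$ gives

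$$m=u1_{[0,a)}+\nu*m+\sigma*m,\qquad e\ge\nu*m.\tag{2}$$

Part (a) follows by subtraction. Summing the identity over $[0,a)$ yields

$$e([0,a))=\sum_z\nu(z)M(a-z)\le(1-p)M(a)=(1-p)\big[t+e([0,a))\big],$$

which is (b).

For (c), let $R(x)=M(b+1-x)$, a nonincreasing function. Summing the identity in (2) over $[0,b-x]$ gives

$$R(x)\le t+\sum_z\nu(z)R(x+z)+\sum_z\sigma(z)R(x+z).$$

Because $\nu$ is carried by $[0,a)$ and $\sigma$ by $[a,\infty)$,

$$(1-p)\sum_z\sigma(z)R(x+z)\le p(1-p)R(x+a)\le p\sum_z\nu(z)R(x+z).$$

Therefore $(1-p)[R(x)-t]\le\sum_z\nu(z)R(x+z)$. Multiply by $\sigma(x)$ and sum over $x$. By (a), $u(I)\le\sum_x\sigma(x)R(x)$, so

$$(1-p)[u(I)-pt]\le(\nu*\sigma*m)(I)\le(\nu*m)(I)\le e(I).$$

The middle step uses $\sigma*m\le m$, which follows from (2). Since $e\ge0$, this proves (c). ■

### 3.3. An Elementary Inequality

Define

$$\kappa=\min_{0<q<1}\Big\{\frac2{q(1-q)}-q\Big\}=7.49219\ldots,\qquad\lambda=5.21.\tag{3}$$

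Clearly $\kappa>7$, and the choice $q=0.515$ shows that $\kappa<7.493$. The number $\lambda$ serves only to carry an induction, whose step is the next lemma.

**LEMMA 3:** *Let $0<\Delta\le c\le p<1$, and let $A,x>0$ satisfy $Ax\ge c$. Put*

$$\Psi(Y)=(1+x)\Big\{Y-c+\frac{\Delta}{1-p}+A+p\big[(1+p)c-Ap(1+x)\big]^+\Big\}.$$

*Then, for all $Y\ge1$,*

$$\Psi(Y)\ge Y+\lambda\Delta\qquad\text{and}\qquad\Psi(Y)\ge\kappa\Delta+\min\{Y,\ \kappa(Y-1)/\lambda\}.$$

**PROOF:** It suffices to establish

$$\Psi(1)\ge1+\lambda\Delta,\qquad\Psi(3.282)\ge3.282+\kappa\Delta,\qquad\Psi(1)\ge\kappa\Delta.\tag{4}$$

Indeed, $\Psi$ is affine with slope greater than $1$, so the first inequality gives the first claim. Let $Y_0=\kappa/(\kappa-\lambda)$, so that $\kappa(Y_0-1)/\lambda=Y_0$ and $Y_0>7.493/2.283>3.282$. The second inequality gives $\Psi(Y)\ge Y+\kappa\Delta$ for $Y\ge Y_0$. The affine inequality $\Psi(Y)\ge\kappa\Delta+\kappa(Y-1)/\lambda$ then holds at both ends of $[1,Y_0]$, hence throughout.

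*Step 1: a bound that ignores the positive part.* Let $Q=Y-c+\Delta/(1-c)>0$. Then

$$\Psi(Y)\ge(1+x)(Q+c/x)\ge Q+c+2\sqrt{cQ}.$$

Neither $Q+c$ nor $cQ$ increases when $c$ is replaced by $\Delta$. For $cQ$, the decrease equals

$$(c-\Delta)\Big[Y-c-\Delta+\frac{\Delta}{(1-c)(1-\Delta)}\Big]\ge0.$$

With $z=\Delta/(1-\Delta)$, we obtain

$$\Psi(Y)\ge Y+\Delta\Big[1+z+2\sqrt{Y+Y/z+z}\Big].\tag{5}$$

*Step 2: the first two inequalities in (4).* By (5), it is enough to show that $z+2\sqrt{Y+Y/z+z}\ge\theta$ for $(Y,\theta)=(1,4.21)$ and $(3.282,6.493)$. This is trivial for $z\ge\theta$. For $0<z<\theta$, it is equivalent to

$$z^3-(2\theta+4)z^2+(\theta^2-4Y)z-4Y\le0.$$

The cubic equals $(z-z_0)^2(z-w)-\epsilon_1z-\epsilon_0$, with the following values.

| $Y$ | $\theta$ | $z_0$ | $w$ | $\epsilon_1$ | $\epsilon_0$ |
|---|---|---|---|---|---|
| 1 | 4.21 | 0.596 | 11.228 | 0.0148… | 0.0116… |
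| 3.282 | 6.493 | 0.9315 | 15.123 | 0.0107… | 0.0058… |

In both rows $w>\theta$ and $\epsilon_0,\epsilon_1>0$, so the cubic is negative on $(0,\theta)$.

*Step 3: the last inequality in (4).* Put

$$\Lambda=1+z+\frac1z=\frac1{\Delta(1-\Delta)}-1.$$

At $Y=1$, (5) reads $\Psi(1)/\Delta\ge(1+\sqrt\Lambda)^2$. If $\Delta\notin[0.46,0.54]$, then $\Lambda>3.025$ and this bound exceeds $7.5>\kappa$. Assume from now on that $0.46\le\Delta\le0.54$.

With the other variables fixed, $\Psi(1)$ increases in $x$. This is clear where the positive part vanishes. Elsewhere $Ap(1+x)<(1+p)c$, so the derivative is at least

$$\frac\Delta{1-p}-p(1+p)c\ge\frac{\Delta-p^2(1-p^2)}{1-p}>0.$$

We may therefore assume $Ax=c$, in which case

$$\frac{\Psi(1)}{1+x}=1-c+\frac\Delta{1-p}+\frac cx+pc\Big(1-\frac px\Big)^+.$$

Now hold $x$ fixed. The right side is continuous and piecewise smooth, and its derivative in $p$ is at least $\Delta/(1-p)^2-c$. Along the diagonal $p=c$, its derivative is at least $\Delta/(1-c)^2-1-c$. Both are positive, because $(1+y)(1-y)^2<0.43<\Delta$ for $0.46\le y<1$. So we may lower $p$ to $c$, and then both to $\Delta$. For every $\omega\in[0,1]$, this gives

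$$\frac{\Psi(1)}\Delta\ge(1+x)\Big\{\Lambda+\frac1x+\omega\Delta\Big(1-\frac\Delta x\Big)\Big\}\ge\Big(\sqrt{\Lambda+\omega\Delta}+\sqrt{1-\omega\Delta^2}\Big)^2.\tag{6}$$

If $\Delta\le0.48$, take $\omega=1$. Then $\Lambda>3.006$, and the right side of (6) is at least $(\sqrt{3.466}+\sqrt{0.7696})^2>7.5$.

If $\Delta\ge0.48$, take

$$\omega=\frac{1-\Delta^2\Lambda}{\Delta^2(1+\Delta)}.$$

Here $\Delta^2\Lambda=\Delta+\Delta^3/(1-\Delta)$ lies in $[0.69,0.89]$ and $\Delta^2(1+\Delta)>0.34$, so $0<\omega<1$. This choice makes $1-\omega\Delta^2=\Delta^2(\Lambda+\omega\Delta)$. The right side of (6) then equals

$$(1+\Delta)^2(\Lambda+\omega\Delta)=(1+\Delta)\Big(\Lambda+\frac1\Delta\Big)=\frac2{\Delta(1-\Delta)}-\Delta\ge\kappa.\qquad■$$

### 3.4. The Cycle Inequality

We can now bound what an arbitrary cycle collects, given that no $(s,S)$ cycle collects more than $K$.

**LEMMA 4:** *Let $f$ be a finitely supported real function on $\{0,1,\ldots\}$. Set $f(-1)=0$ and $v_f=\sum_{j\ge0}[f(j)-f(j-1)]^+$. Suppose that*

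$$\sum_{j=a}^bm(j-a)f(j)\le K\qquad(0\le a\le b).\tag{7}$$

*Then every cycle rule satisfies*

$$\sum_ju(j)f(j)\le K+\frac{v_f}{\kappa}\,E\tau .$$

**PROOF:** By scaling, take $K=1$. Let $F(j)=\sum_{i=0}^ju(i)f(i)$, with $F(-1)=0$. We may assume that $\max F>1$.

*Step 1: records.* Call a maximal interval $[a,b]$ on which $f>0$ a *record* if $F(b)>F(j)$ for all $-1\le j<a$. List the records from left to right as $I_k=[a_k,b_k]$, $k=1,\ldots,n$, and set $b_0=-1$. A strictly new maximum of $F$ can occur only inside a record. Hence

$$\max_{j<a_k}F(j)=F(b_{k-1}),\qquad\max F=F(b_n).$$

Define

$$c_k=F(b_k)-F(b_{k-1}),\qquad d_k=\sum_{j\in I_k}e(j)f(j),\qquad T_k=u(I_k),$$

$$t_k=t(a_k),\qquad p_k=p(a_k),\qquad e_k=e([0,a_k)),$$

$$\alpha_k=\sum_{j\in I_k}[f^+(j)-f^+(j-1)]^+,\qquad\beta_k=\max_{b_{k-1}\le j<a_k}f^-(j).$$

Between $b_{k-1}$ and $b_k$, the function $f$ rises by at least $\beta_k$ below zero and by at least $\alpha_k$ above zero. Thus

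$$\sum_{k=1}^n(\alpha_k+\beta_k)\le v_f.\tag{8}$$

*Step 2: estimates within a record.* Decompose the level sets of $f$ on $I_k$ into their maximal intervals. This writes $f1_{I_k}=\sum_Iw_I1_I$, with intervals $I\subseteq I_k$ and weights $w_I\ge0$ of total $\alpha_k$. In particular, $f\le\alpha_k$ on $I_k$.

By Step 1, $0<c_k\le\sum_{j\in I_k}u(j)f(j)$. By Lemma 2(a) and (7), the last sum is at most $p_k$. Therefore

$$0<c_k\le p_k,\qquad c_k\le\alpha_kT_k.\tag{9}$$

For $I=[a,b]\subseteq I_k$ we have $p(a)\le p_k$ and $t(a)\le t_k+T_k-u(I)$. Lemma 2(c) gives

$$e(I)\ge(1-p_k)\big[(1+p_k)u(I)-p_k(t_k+T_k)\big].$$

Summing with the weights $w_I$, and noting that $d_k\ge0$, we get

$$d_k\ge(1-p_k)\big[(1+p_k)c_k-\alpha_kp_k(t_k+T_k)\big]^+.\tag{10}$$

*Step 3: estimates between records.* Let $k_0$ be the first index with $F(b_{k_0})>1$. Put $\Delta_{k_0}=F(b_{k_0})-1$, and $\Delta_k=c_k$ for $k>k_0$. Then $0<\Delta_k\le c_k$, and

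$$g_k:=\sum_{i=k_0}^k\Delta_i=F(b_k)-1\qquad(k\ge k_0).$$

Apply (7) to $[0,b_k]$ and use $m=u+e$. This gives $1\ge F(b_k)+\sum_{i\le k}d_i-\sum_{i\le k}\beta_ie_i$, so

$$\sum_{i=k_0}^k(\Delta_i+d_i)\le\sum_{i=1}^k\beta_ie_i\qquad(k_0\le k\le n).\tag{11}$$

The sequence $e_k$ is nondecreasing, so (11) forces $e_k>0$ for $k\ge k_0$. For these $k$, Lemma 2(b) and $p_k>0$ imply

$$p_k<1,\qquad t_k>0,\qquad\frac{t_k}{e_k}\ge\frac{p_k}{1-p_k}.\tag{12}$$

Multiply (11) by $1/e_k-1/e_{k+1}\ge0$, with $1/e_{n+1}:=0$, and sum over $k_0\le k\le n$. The result is

$$\sum_{i=k_0}^n\frac{\Delta_i+d_i}{e_i}\le\sum_{i=1}^n\frac{\beta_ie_i}{e_{\max(i,k_0)}}\le\sum_{i=1}^n\beta_i .$$

In view of (8), the numbers

$$v_k=\sum_{i=1}^k\alpha_i+\sum_{i=k_0}^k\frac{\Delta_i+d_i}{e_i}\qquad(k_0-1\le k\le n)$$

satisfy $v_n\le v_f$.

*Step 4: induction.* Put $Y_k=v_k(t_k+T_k)$ for $k\ge k_0$, and set $Y_{k_0-1}=1$ and $g_{k_0-1}=0$. We claim that

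$$v_{k-1}t_k\ge Y_{k-1}-c_k+\Delta_k\qquad(k\ge k_0).\tag{13}$$

For $k>k_0$ this holds because $\Delta_k=c_k$ and $t_k\ge t_{k-1}+T_{k-1}$. For $k=k_0$, (9) gives

$$v_{k-1}t_k\ge\sum_{i<k}\alpha_iT_i\ge F(b_{k-1})=1-c_k+\Delta_k.$$

Take $(\Delta,c,p,A,x)=(\Delta_k,c_k,p_k,\alpha_kt_k,T_k/t_k)$. By (9) and (12), these values meet the hypotheses of Lemma 3. By (10), (12), and (13),

$$Y_k=(1+x)\Big\{v_{k-1}t_k+A+(\Delta_k+d_k)\frac{t_k}{e_k}\Big\}\ge\Psi(Y_{k-1}).$$

Now consider the pair of inequalities

$$Y_k\ge1+\lambda g_k,\qquad Y_k\ge\kappa g_k .$$

Both hold at $k_0-1$. If both hold at $k-1$, then $Y_{k-1}\ge1$ and $\min\{Y_{k-1},\kappa(Y_{k-1}-1)/\lambda\}\ge\kappa g_{k-1}$, so Lemma 3 gives both at $k$. Consequently,

$$v_fE\tau\ge Y_n\ge\kappa\,[F(b_n)-1]\ge\kappa\Big[\sum_ju(j)f(j)-1\Big].\qquad■$$

## 4. NEAR-OPTIMALITY OF (s,S) POLICIES: A SHARP BOUND

The bound involves two numbers, both given by finite calculations once $\gamma=C_{\min}$ is known.

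**DEFINITION 2:** *The variation $v$ and the defect $\eta$ of a model are*

$$v=\sum_y[r(y)-r(y+1)]^+,\qquad\eta=\max_{x\in J}\,[\,l_\gamma(s^1_\gamma,x)-K\,]^+.$$

Thus $v$ is half the total variation of the surplus. A loss function is first reorder-point optimal in the sense of [2] if $s^1_\gamma$ is the reorder level of the best $(s,S)$ policy and $l_\gamma(s^1_\gamma,x)\le K$ for all $x\in J$. In that case $\eta=0$.

**THEOREM 5:** *Consider the model of Section 2.2 under Assumption 1. Let $\kappa$ be given by (3), and let $\rho=\kappa/(\kappa-1)=1.15403\ldots$.*

*(a) For every loss function,*

$$C_{\min}-C_{\rm opt}\le\min\Big\{\frac v\kappa,\ \frac{\eta}{K+\eta}\,\big[C_{\min}-G(y_0)\big]\Big\}.$$

*(b) If $G$ has monotone components, then $C_{\min}\le\rho\,C_{\rm opt}$.*

*(c) Neither $1/\kappa$ in (a) nor $\rho$ in (b) can be replaced by a smaller constant, even if $G$ has monotone components and demand takes only two values.*

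**PROOF:** (a) Fix $S\in J$ and a cycle rule, and let $f(j)=r(S-j)$ for $j\ge0$. The sum in (7) is zero if $S-a\le s^1_\gamma$. Otherwise it equals

$$K-l_\gamma\big(\max\{S-b-1,s^1_\gamma\},\,S-a\big),$$

which is at most $K$ by (1). Also $v_f\le v$, because $r(S)^+\le\sum_{y\ge S}[r(y)-r(y+1)]^+$. By Lemma 4, the hypothesis of Lemma 1 holds with $\delta=v/\kappa$.

For the second bound, let $U(z)=\sum_jm(j)f(z+j)$ for $z\ge0$. This is either zero or $K-l_\gamma(s^1_\gamma,S-z)$ with $S-z\in J$, so $-\eta\le U\le K$. By the strong Markov property,

$$\sum_ju(j)f(j)=U(0)-EU(W_\tau)\le K+\eta .$$

The same sum is at most $[\gamma-G(y_0)]E\tau$. Average these two bounds with weights $K/(K+\eta)$ and $\eta/(K+\eta)$. The hypothesis of Lemma 1 follows with $\delta=\eta[\gamma-G(y_0)]/(K+\eta)$.

(b) The surplus is nonnegative at both ends of $J$, and $[G(y+1)-G(y)]^+\le H(y+1)-H(y)$. Hence

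$$v=\gamma-G(S^\gamma)+\sum_{s^1_\gamma<y<S^\gamma}[G(y+1)-G(y)]^+\le\gamma-B(S^\gamma)-H(s^1_\gamma+1)\le\gamma .$$

Part (a) now gives $C_{\rm opt}\ge(1-1/\kappa)C_{\min}$.

(c) Let $q$ attain the minimum in (3), and let $N\ge2$. Demand equals $N$ with probability $q$ and $1$ otherwise. Take $K=(1-q)/(1-q+q^2)$, so that $0<K<1$, and use the following costs.

| | $y<0$ | $y=0$ | $0<y<N$ | $y=N$ | $y>N$ |
|---|---|---|---|---|---|
| $H$ | 0 | 0 | 1 | 1 | 3 |
| $B$ | 3 | 1 | 1 | 0 | 0 |
| $G$ | 3 | 1 | 2 | 1 | 3 |

Assumption 1 holds. Consider the policy that orders up to $N$ at every position below $N$ except $0$. Its cycles have mean length $1+q$, and the loss in each of their periods is $1$. Thus

$$1\le C_{\rm opt}\le1+\frac K{1+q}.$$

For an $(s,S)$ policy, let $X$ be the expected total of $1+K-G$ over a cycle. This function equals $K$ at $0$ and $N$ and is negative elsewhere. No position is visited twice in a cycle. So $X\le K$ unless $(s,S]$ contains both $0$ and $N$.

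Suppose that it contains both. A cycle that misses $N$ collects at most $K$. We have $m(j)=(1-q)^j$ for $j<N$ and $m(N)=q+(1-q)^N$. Given a visit to $N$, the expected total is therefore at most

$$K+Km(N)-(1-K)\sum_{j=1}^{N-1}m(j)=K+\varepsilon_N,\qquad\varepsilon_N=(1-q)^N\Big(K+\frac{1-K}q\Big),$$

where we used $(1-K)(1-q)/q=qK$. In all cases $X\le K+\varepsilon_N$. Since $M(S-s)\ge1$,

$$C(s,S)=1+K+\frac{K-X}{M(S-s)}\ge1+K-\varepsilon_N .$$

It follows that

$$\liminf_{N\to\infty}\frac{C_{\min}-C_{\rm opt}}{C_{\min}}\ge\frac{qK}{(1+q)(1+K)}=\frac{q(1-q)}{2-q^2+q^3}=\frac1\kappa .$$

So $\rho$ cannot be lowered. Since $v\le C_{\min}$ in these models, neither can $1/\kappa$. ■

When $\eta=0$, part (a) says that $C_{\min}=C_{\rm opt}$, which recovers Theorem 5 of [2]. When $\eta$ is small relative to $K$, it says that the gap is a small fraction of $C_{\min}-G(y_0)$. Part (b) requires no test at all, since monotonicity of the components can be read off the cost data.

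## 5. EXAMPLES

**The ratio is unbounded without monotone components.** Let $K=1$ and $0<\epsilon<1$. Demand equals $1$ with probability $\epsilon$ and $2$ otherwise. Call the even positions in $[0,2N]$ good. Let $G=0$ at good positions and $G=1+1/\epsilon$ elsewhere. Ordering up to $2N$ at every lower position that is not good costs $1/\sum_{n=0}^N(1-\epsilon)^n$, which can be made arbitrarily small.

Now total $1-G$ over an $(s,S)$ cycle. A visit to a good position $y>s+1$ contributes $1$. With probability $\epsilon$ it is followed by a visit to $y-1$, which contributes $-1/\epsilon$. These terms cancel in expectation. The only other positive contribution is at most $1$, from position $s+1$. The expected total is thus at most $K$, so $C_{\min}\ge1$.

**The undecided instance of [2].** The following is a numerical observation that relies on the values reported in [2, Table 1]. For instance 2, the best $(s,S)$ policy is $(91,124)$, its cost is $64.86$, and its optimality is listed as unknown. The normal lead-time demand formulas for that instance give $G(72)\approx63$. A cycle can end at position $72$, for example through a demand of $20$ at position $92$. Not ordering at $72$ adds periods that cost less than the average, and so lowers the average. On these figures, no $(s,S)$ policy is optimal in that instance, while Theorem 5(b) still applies.

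## 6. CONCLUDING REMARKS

We have bounded the average-cost optimality gap of $(s,S)$ policies for all loss functions that satisfy Assumption 1, with the optimality theorem of Chen and Feng as the case of zero defect. For loss functions with monotone components, the policy computed by their algorithm is within $15.41\%$ of optimal, and $\rho$ is the exact worst-case ratio.

In the extremal models of Theorem 5(c), the components $H$ and $B$ are specified directly. For narrower families, such as linear and lump-sum costs generated by a constant lead time, $\rho$ remains an upper bound, but we do not claim that it is sharp.

## References

1. Adrián, D., Badía, F.G., & Sangüesa, C. (2025). Inventory models with nonlinear costs and random lead times: A general framework and some generalizations using reliability techniques. *TOP*, doi:10.1007/s11750-025-00707-0.
2. Chen, F.Y. & Feng, Y. (2006). Optimization and optimality of (s,S) stochastic inventory systems with non-quasiconvex costs. *Probability in the Engineering and Informational Sciences* 20: 287–306.
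3. Christensen, S. & Sohr, T. (2020). A solution technique for Lévy driven long term average impulse control problems. arXiv:1909.10182.
4. Feinberg, E.A. & Liang, Y. (2017). Stochastic setup-cost inventory model with backorders and quasiconvex cost functions. arXiv:1705.06814.
5. Hu, M. (2026). A 5/2 guarantee for echelon stock (s,S) policies in one-warehouse multi-retailer systems. arXiv:2611.22468.
6. Huh, W.T., Janakiraman, G., Muharremoglu, A., & Sheopuri, A. (2011). Inventory systems with a generalized cost model. *Operations Research* 59: 1040–1047.
7. Iglehart, D. (1963). Optimality of (s,S) policies in the infinite horizon dynamic inventory problem. *Management Science* 9: 259–267.
8. John, Y., Shah, V., Preiss, J.A., Alizadeh, M., & Marden, J.R. (2025). The price of simplicity: Analyzing decoupled policies for multi-location inventory control. arXiv:2503.22639.
9. Perera, S., Janakiraman, G., & Niu, S.-C. (2018). Optimality of (s,S) inventory policies under renewal demand and general cost structures. *Production and Operations Management* 27: 368–383.
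10. Perera, S.C. & Sethi, S.P. (2023). A survey of stochastic inventory models with fixed costs: Optimality of (s,S) and (s,S)-type policies—Discrete-time case. *Production and Operations Management* 32: 131–153.
11. Rosling, K. (2002). Inventory cost rate functions with nonlinear shortage costs. *Operations Research* 50: 1007–1017.
12. Scarf, H. (1960). The optimality of (S,s) policies in the dynamic inventory problem. In K. Arrow, S. Karlin, & P. Suppes (eds.), *Mathematical methods in the social sciences*. Stanford, CA: Stanford University Press.
13. Tijms, H.C. (1970). The optimality of (s,S) inventory policies in the infinite period model. Report BW 4a/70, Mathematisch Centrum, Amsterdam.
14. Veinott, A., Jr. (1966). On the optimality of (s,S) inventory policies: New conditions and a new proof. *SIAM Journal on Applied Mathematics* 14: 1067–1083.
15. Zheng, Y.-S. (1991). A simple proof for optimality of (s,S) policies in infinite-horizon inventory systems. *Journal of Applied Probability* 28: 802–810.
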